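\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sign}{sign}

\title{Median Selection Subset Aggregation via One Projection Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a regression data set is spread over many machines, features can be selected by majority vote and their coefficients estimated by averaging. For this {\em message} algorithm, with either Lasso or an information criterion on each machine, Wang, Peng and Dunson obtained an exponentially small selection error and a nearly oracle mean square error under heavy-tailed noise. Their proof imports a separate consistency theory for each selector. We give a short proof that imports neither. One bound on projections of the noise, valid for every design, reduces both selectors to a comparison with a fit on the true model. One union bound then controls both the vote and the mean square error. We keep the original rates and the original number of subsets. A few hypotheses are misstated in the original; we correct them and show by examples that the corrections are necessary.
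\end{abstract}

\section{Introduction}
Communication is often the main cost of analyzing data held on several machines. This favors procedures in which each machine works alone and reports a short summary. In sparse regression a natural summary is the list of selected features. The {\em message} algorithm of Wang, Peng and Dunson \cite{wpd} keeps the features that appear on a majority of the lists, refits them on each machine and averages the fits. Its main guarantee is that the selection error decays exponentially in a power of the sample size, even when the noise has only finitely many moments. This article concerns the proof of that guarantee.

Voting has been studied in several related settings. Chen and Xie \cite{chenxie} combine penalized fits from subsets and establish selection consistency. Minsker \cite{minsker} uses medians to turn weak concentration into exponential concentration. More recently, Fonseca and Nadler \cite{fonseca} vote on debiased Lasso statistics, Liu et al.\ \cite{liu} vote on signs under privacy constraints, and Chang et al.\ \cite{chang} treat quantile regression. These papers study other procedures or hypotheses, and the only proof we know of the theorems in \cite{wpd} is the original one. It extracts polynomial error bounds for one subset from the proofs of Zhao and Yu \cite{zhaoyu} for Lasso and of Kim et al.\ \cite{kim} for the generalized information criterion (GIC). Each of these has its own recovery criterion and its own probability calculation, based on an inequality for high moments of weighted sums. A binomial Chernoff bound and two conditional risk calculations follow.

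We keep the principle that a majority amplifies a constant success probability, and replace the other steps. The main observation is that, under $2k$ moments and for an arbitrary design with $p$ columns, exchanging $d$ features moves the fitted noise by a squared distance of order at most $dp^{1/k}$, simultaneously for all models. Given this, a Lasso solution with a false feature can be improved by projecting it onto the true model, and every wrong model has a larger GIC than the true one. No moment inequality for sums, dual certificate or uniqueness argument is needed, and the GIC search needs no cap on model size. A weighted union bound over majorities replaces both the binomial estimate and the conditioning.

Section 2 recalls the algorithm. Section 3 states the theorems and relates them to the printed versions. Section 4 discusses the proof and the origin of its ingredients. Appendix A contains the complete proof, and Appendix B justifies the corrected hypotheses.

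\section{Parallelized framework}
Let $Y=X\beta+\epsilon$, where $X$ is a fixed $n\times p$ matrix and the errors are i.i.d.\ with mean zero and variance $\sigma^2\in(0,\infty)$. Write $S$ for the support of $\beta$ and $s=|S|$. A model is a set $M\subset\{1,\dots,p\}$, and $\|\cdot\|$ is the Euclidean norm. As in \cite{wpd}, the rows are divided into $m$ subsets $(Y^{(i)},X^{(i)})$ of size $N=n/m$. The partition is independent of $\epsilon$ and is treated as fixed.

On subset $i$, GIC and Lasso select the support of a minimizer over $b\in\mathbb R^p$ of, respectively,
\begin{align}
 &\|Y^{(i)}-X^{(i)}b\|^2+\lambda\sigma^2\|b\|_0, \label{eq:gic}\\
 &N^{-1}\|Y^{(i)}-X^{(i)}b\|^2+\lambda\|b\|_1. \label{eq:lasso}
\end{align}
The {\em message} algorithm has three steps.
\begin{enumerate}
\item Select a model on each subset, using \eqref{eq:gic} or \eqref{eq:lasso}.
\item Form the median model $M_\gamma$ from the features selected by a majority of the subsets.
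\item Compute the least squares fit $\beta^{(i)}$ of $M_\gamma$ on each subset, with zeros outside $M_\gamma$, and return $\bar\beta=m^{-1}\sum_i\beta^{(i)}$.
\end{enumerate}
Ties among minimizers and tied votes may be resolved by any rule.

\section{Theory}
The following conditions refer to one subset, whose feature matrix we write as $X=(x_1,\dots,x_p)$. The constants are common to all subsets, and $V_1,V_2,k,c_1,c_2,\eta_0,c$ are positive.
\begin{enumerate}
\item[A.1] \textbf{Design.} $\|x_j\|^2/N\le V_1$ for all $j$, and $\lambda_{\min}(X_S^TX_S/N)\ge V_2$.
\item[A.2] \textbf{Noise and signal.} $E|\epsilon_1|^{2k}<\infty$, $s\le c_1N^\iota$ and $\min_{j\in S}|\beta_j|\ge\beta_*:=c_2N^{(\tau-1)/2}$, where $0\le\iota<1$ and $0<\tau\le1$.
\item[A.3] (Lasso) \textbf{Irrepresentability.} $\|X_{S^c}^TX_S(X_S^TX_S)^{-1}\sign(\beta_S)\|_\infty\le1-\eta_0$.
\item[A.4] (GIC) \textbf{Sparse eigenvalues.} $\lambda_{\min}(X_M^TX_M/N)\ge\rho:=cN^{-\kappa}$ whenever $|M|\le2s$, where $\kappa\ge0$.
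\end{enumerate}
For the mean square error only, let $C_0'>0$ be any nonrandom number that almost surely bounds $\min_i\lambda_{\min}(X_{M_\gamma}^{(i)T}X_{M_\gamma}^{(i)}/N)$ from below, and put
\[
 B=(1+2sV_1/C_0')\|\beta\|^2+\sigma^2/C_0'.
\]
The constants whose existence is asserted below depend only on the error law, the constants in A.1--A.4 and the tuning constant $c_0$.

\begin{theorem}\label{thm:gic} (GIC)
Let A.1, A.2 and A.4 hold on every subset, with $\iota<\tau$ and $2\kappa<\tau$. Put $h=k(\tau-\max\{\iota/k,2\kappa\})$ and suppose $p\le n^\alpha$ with $0\le\alpha<h$. Take $\lambda=c_0\sigma^{-2}N^{\tau-\kappa}$ with $0<c_0<cc_2^2$. There is a constant $C_0$ such that, if $\delta\in(0,1/2)$ and $m=\lfloor(\delta/(C_0p))^{1/h}n\rfloor\ge1$, then
\begin{align}
 P(M_\gamma=S)\ge1-R,\qquad E\|\bar\beta-\beta\|^2\le\frac{\sigma^2s}{V_2n}+RB, \label{eq:main}
\end{align}
where
\[
 R=\exp\bigg\{-\frac{(1/2-\delta)^2}{2(1-\delta)}\Big(\frac{\delta}{C_0}\Big)^{1/h}n^{1-\alpha/h}\bigg\}.
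\]
\end{theorem}

\begin{theorem}\label{thm:lasso} (Lasso)
Let A.1, A.2 and A.3 hold on every subset, with $\iota<\tau$. Put $h=k(\tau-\iota)$ and suppose $p\le n^\alpha$ with $0\le\alpha<h$. Take $\lambda=c_0N^{-(\iota-\tau+1)/2}$ with $0<c_0<2c_2V_2/\sqrt{c_1}$. There is a constant $C_0$ such that \eqref{eq:main} holds, with $\delta$, $m$ and $R$ as in Theorem \ref{thm:gic}.
\end{theorem}

These are the stronger forms of Theorems 1 and 2 of \cite{wpd}, stated in its Appendix A. The choice $\delta=1/4$ gives $R=\exp\{-n^{1-\alpha/h}/(24(4C_0)^{1/h})\}$, which is the form in its main text up to misprinted powers of $4C_0$. The requirement $m\ge1$ is needed for the algorithm to be defined.

Our statements depart from the printed ones in four places.
\begin{enumerate}
\item[(i)] The exponent of the Lasso penalty is printed without its minus sign. Our value is the one used in the proof in \cite{wpd}, after the division by $N$ in \eqref{eq:lasso}.
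\item[(ii)] The upper limits for $c_0$ are printed as $cc_2/2$ and $c_1V_2/c_2$. Ours are the largest that are valid in general.
\item[(iii)] A.4 is printed with $s$ in place of $2s$, and without the factor $1/N$ that appears when it is verified in \cite[Appendix B]{wpd}.
\item[(iv)] $C_0'$ is printed as the random minimum itself. We read it as a lower bound, since it occurs in a bound on an expectation.
\end{enumerate}
Appendix B shows that undoing any of (i)--(iii) makes the corresponding theorem false.

\section{Discussion and conclusion}
The guarantees for {\em message} follow from one event on each subset, namely \eqref{eq:event} below. This event involves no penalty and no assumption on the design, and it only has to hold with a fixed probability. The proof therefore carries a single threshold in place of several polynomial tail bounds. It also avoids conditioning on the selected model. That matters for correctness, because Lemma 3 of \cite{wpd} evaluates conditional risks with the unconditional moments of $\epsilon$, although the selected model depends on $\epsilon$.

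Several ingredients have precedents, and we prove each in the form used. Centering at the least squares fit of the true model is common to \cite{zhaoyu,kim}. A union bound over models, weighted by dimension, is standard for Gaussian noise \cite{bm}. Truncation is classical, the logarithmic gain in \eqref{eq:mgf} is of the kind found by Kearns and Saul \cite{ks}, and the Gaussian integral after it is the device used by Hsu et al.\ \cite{hkz}. The use of A.3 in \eqref{eq:l1} parallels the proof that irrepresentability implies noiseless $\ell_1$ recovery \cite{tb}. The averaging argument for \eqref{eq:riesz} is a one-sided version of Theorem 1 of Koiran and Zouzias \cite{kz}. Our contribution is the uniform bound of Lemma \ref{lem:noise} and the reduction of both theorems to it. The aggregation step applies unchanged to any other selector that is correct on that event.

\begin{thebibliography}{99}
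\bibitem{wpd} X. Wang, P. Peng and D. B. Dunson. Median selection subset aggregation for parallel inference. {\em Advances in Neural Information Processing Systems}, 2014. arXiv:1410.6604.
\bibitem{chenxie} X. Chen and M. Xie. A split-and-conquer approach for analysis of extraordinarily large data. {\em Statistica Sinica}, 24:1655--1684, 2014.
\bibitem{minsker} S. Minsker. Geometric median and robust estimation in Banach spaces. {\em Bernoulli}, 21:2308--2335, 2015.
\bibitem{fonseca} R. Fonseca and B. Nadler. Distributed sparse linear regression under communication constraints. Preprint, 2023.
\bibitem{liu} W. Liu, J. Tu, X. Mao and X. Chen. Majority vote for distributed differentially private sign selection. {\em Annals of Statistics}, 52, 2024.
\bibitem{chang} J. Chang, Y. Jiang, L. Yang and W.-X. Zhou. Communication-efficient distributed quantile regression via signed voting. arXiv:2611.40929, 2026.
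\bibitem{zhaoyu} P. Zhao and B. Yu. On model selection consistency of Lasso. {\em Journal of Machine Learning Research}, 7:2541--2563, 2006.
\bibitem{kim} Y. Kim, S. Kwon and H. Choi. Consistent model selection criteria on high dimensions. {\em Journal of Machine Learning Research}, 13:1037--1057, 2012.
\bibitem{bm} L. Birg\'e and P. Massart. Gaussian model selection. {\em Journal of the European Mathematical Society}, 3:203--268, 2001.
\bibitem{ks} M. Kearns and L. Saul. Large deviation methods for approximate probabilistic inference. {\em Uncertainty in Artificial Intelligence}, 1998.
\bibitem{hkz} D. Hsu, S. M. Kakade and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. {\em Electronic Communications in Probability}, 17(52), 2012.
\bibitem{tb} P. J. C. Tardivel and M. Bogdan. On the sign recovery by LASSO, thresholded LASSO and thresholded Basis Pursuit Denoising. arXiv:1812.05723, 2018.
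\bibitem{kz} P. Koiran and A. Zouzias. Hidden cliques and the certification of the restricted isometry property. arXiv:1211.0665, 2012.
\end{thebibliography}

\section*{Appendix A: Proof of Theorem 1 and Theorem 2}
Both theorems follow from one stronger statement, in which $\delta$ and $\alpha$ do not appear.

\begin{theorem}\label{thm:strong}
Use the conditions and the penalty of Theorem \ref{thm:gic} with $a=\tau-2\kappa$, or those of Theorem \ref{thm:lasso} with $a=\tau-\iota$. There is a constant $C$ such that, for every $m$ with $N^a\ge Cp^{1/k}$,
\[
 P(M_\gamma\ne S)\le4^{-m},\qquad E\|\bar\beta-\beta\|^2\le\frac{\sigma^2s}{V_2n}+2^{-m}B.
\]
\end{theorem}

To deduce \eqref{eq:main}, take $C_0=C^k$ and put $y=(\delta/(C_0p))^{1/h}n$, so that $m\le y<2m$. Since $ka\ge h$, we have $N^{ka}\ge(n/y)^h\ge C_0p$, and Theorem \ref{thm:strong} applies. Since $(1/2-\delta)^2/(2(1-\delta))\le1/8$ and $p\le n^\alpha$, we have $R\ge e^{-y/8}\ge e^{-m/4}\ge2^{-m}$.

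We derive Theorem \ref{thm:strong} from three lemmas about a single subset, whose index we omit. Let $P_M$ be the orthogonal projection onto the span of the columns of $X_M$, and let $\triangle$ denote symmetric difference.

\begin{lemma}\label{lem:noise} (Stability of the fitted noise)
Let $E|\epsilon_1|^{2k}<\infty$ and $q\in(0,1)$. There is a $K$, depending only on $q$, $k$ and the error law, such that for any $X$ and $S$ the following holds with $t=Kp^{1/k}$ and probability at least $1-q$:
\begin{align}
 \|(P_M-P_S)\epsilon\|^2\le t\,|M\triangle S|\qquad\text{for all }M\subset\{1,\dots,p\}. \label{eq:event}
\end{align}
\end{lemma}

\begin{lemma}\label{lem:lasso} (Selection by Lasso)
In the setting of Theorem \ref{thm:lasso} there is a constant $c_*>0$ such that, if \eqref{eq:event} holds with $t\le c_*N^{\tau-\iota}$, every minimizer of \eqref{eq:lasso} has support $S$.
\end{lemma}

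\begin{lemma}\label{lem:gic} (Selection by GIC)
In the setting of Theorem \ref{thm:gic} there is a constant $c_*>0$ such that, if \eqref{eq:event} holds with $t\le c_*N^{\tau-2\kappa}$, every minimizer of \eqref{eq:gic} has support $S$.
\end{lemma}

Lemmas \ref{lem:lasso} and \ref{lem:gic} use \eqref{eq:event} in the same way. Let $b^\circ\in\mathbb R^p$ be the least squares fit of $S$, with residual $r=(I-P_S)\epsilon$. For $z$ in the column span of $X_{M\cup S}$,
\begin{align}
 |r^Tz|=|z^T(P_{M\cup S}-P_S)\epsilon|\le\sqrt{t|M\setminus S|}\,\|z\|. \label{eq:add}
\end{align}
For $j\in S$ and $J=S\setminus\{j\}$, applying $I-P_J$ to $P_S\epsilon=X(b^\circ-\beta)$ gives $(P_S-P_J)\epsilon=(b_j^\circ-\beta_j)(I-P_J)x_j$. By A.1, $\|(I-P_J)x_j\|^2\ge NV_2$, so $|b_j^\circ-\beta_j|^2\le t/(NV_2)$. Hence, for $\theta\in(0,1)$,
\begin{align}
 \|b^\circ-\beta\|_\infty\le\theta\beta_*\qquad\text{if }t\le\theta^2c_2^2V_2N^\tau. \label{eq:drop}
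\end{align}

\subsection*{Proof of Lemma \ref{lem:noise}}
\begin{proof}
The variance is finite, so the case $k<1$ follows from $k=1$. Assume $k\ge1$, and put $T=(2p)^{1/k}$ and $\mu=E|\epsilon_1|^{2k}$. Write $\epsilon=\xi+\zeta$, where $\xi_l$ and $\zeta_l$ are the centered versions of $\epsilon_l1\{\epsilon_l^2\le T\}$ and $\epsilon_l1\{\epsilon_l^2>T\}$.

The large part is handled for all models at once. If $\Pi$ is the projection onto the span of all $p$ columns, then $E\|\Pi\zeta\|^2\le pE\zeta_1^2\le p\mu T^{1-k}=\mu T/2$. So $\|\Pi\zeta\|^2\le\mu T/q$ with probability at least $1-q/2$.

The small part has $|\xi_l|\le2\sqrt T$ and $E\xi_l^2\le\sigma^2$, which give
\begin{align}
 Ee^{u\xi_l}\le e^{vu^2/2}\quad\text{for all }u\in\mathbb R,\qquad v=(16+\sigma^2)\frac{T}{\log T}. \label{eq:mgf}
\end{align}
Indeed, if $|u|\ge\log T/(4\sqrt T)$, then $u\xi_l\le8Tu^2/\log T$. Otherwise $e^{|u\xi_l|}\le\sqrt T\le T/\log T$, and we take expectations in $e^x\le1+x+x^2e^{|x|}/2$ with $x=u\xi_l$.

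Fix $M$ with $|M\triangle S|=d\ge1$. The symmetric matrix $D=P_M-P_S$ has eigenvalues in $[-1,1]$. Its rank is at most $d$, since $D=(P_M-P_{M\cap S})-(P_S-P_{M\cap S})$. With $g$ an independent standard Gaussian vector, \eqref{eq:mgf} gives
\[
 Ee^{\|D\xi\|^2/(4v)}=Ee^{(Dg)^T\xi/\sqrt{2v}}\le Ee^{\|Dg\|^2/4}\le2^{d/2}.
\]
There are at most $p^d$ such models. By Markov's inequality, the probability that $\|D\xi\|^2>4v(L+1)d\log(2p)$ for some $M\ne S$ is at most
\[
 \sum_{d\ge1}p^d2^{d/2}(2p)^{-(L+1)d}\le\sum_{d\ge1}2^{-Ld}=q/2,\qquad\text{where }L=\log_2(1+2/q).
\]
Finally, $v\log(2p)=k(16+\sigma^2)T$ and $D=D\Pi$. Outside the two exceptional events we therefore have, for every $M\neq S$,
\[
 \|D\epsilon\|^2\le2\|D\xi\|^2+2\|\Pi\zeta\|^2\le\big\{8k(L+1)(16+\sigma^2)+2\mu/q\big\}Td,
\]
and $T\le2p^{1/k}$.
\end{proof}

\subsection*{Proof of Lemma \ref{lem:lasso}}
\begin{proof}
Fix $\theta\in(0,1)$ with $c_0\sqrt{c_1}<2(1-\theta)c_2V_2$, and let $c_*=\min\{\theta^2c_2^2V_2,\ \eta_0^2c_0^2/(16V_1)\}$. Given any minimizer $b$, let $\tilde b$ be the vector supported in $S$ with $X\tilde b=P_SXb$, that is,
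\[
 \tilde b_S=b_S+(X_S^TX_S)^{-1}X_S^TX_{S^c}b_{S^c}.
\]
Minimality in coordinate $j$ gives $|x_j^T(Y-Xb)|\le N\lambda/2$. Since $X_S^T(Y-Xb)=X_S^TX_S(b^\circ-\tilde b)_S$, it follows that $\|b^\circ-\tilde b\|\le\sqrt s\lambda/(2V_2)<(1-\theta)\beta_*$. By \eqref{eq:drop}, $\tilde b$ has the signs of $\beta$. Thus A.3 yields
\begin{align}
 \|\tilde b\|_1=\sign(\beta_S)^T\tilde b_S\le\|b\|_1-\eta_0\|b_{S^c}\|_1. \label{eq:l1}
\end{align}
On the other hand, Pythagoras' theorem and \eqref{eq:add} with $z=x_j$ give
\[
 \|Y-X\tilde b\|^2-\|Y-Xb\|^2=2\sum_{j\notin S}b_jr^Tx_j-\|(I-P_S)Xb\|^2\le2\sqrt{tNV_1}\,\|b_{S^c}\|_1.
\]
Our choice of $c_*$ makes $2\sqrt{tV_1/N}\le\lambda\eta_0/2$. Replacing $b$ by $\tilde b$ therefore lowers \eqref{eq:lasso} by at least $\lambda\eta_0\|b_{S^c}\|_1/2$. Hence $b_{S^c}=0$, and $b=\tilde b$ has support $S$.
\end{proof}

\subsection*{Proof of Lemma \ref{lem:gic}}
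\begin{proof}
Fix $\theta\in(0,1)$ with $c_0<(1-\theta)^4cc_2^2$, and put $\Lambda=\lambda\sigma^2=c_0N^{\tau-\kappa}$ and $\omega=\theta\rho/V_1$. Let $c_*=\theta^2\min\{c_2^2V_2,\ c_0c/(V_1+c)\}$. Then \eqref{eq:drop} applies and $t/\theta\le\Lambda\omega/(1+\omega)$.

Let $b$ have support $M\ne S$, with $d_+=|M\setminus S|$ and $d_-=|S\setminus M|$, and put $z=X(b-b^\circ)$. By \eqref{eq:add}, $2r^Tz\le\theta\|z\|^2+td_+/\theta$. By \eqref{eq:drop}, $b^\circ$ has support $S$. So the value of \eqref{eq:gic} at $b$, minus its value at $b^\circ$, is
\[
 \Delta=\|z\|^2-2r^Tz+\Lambda(d_+-d_-)\ge(1-\theta)\|z\|^2+\Lambda\Big(\frac{d_+}{1+\omega}-d_-\Big).
\]
If $d_+>(1+\omega)d_-$, then $\Delta>0$. Otherwise $s\ge d_-\ge1$ and $|M\cup S|\le(2+\omega)s$. We claim that
\begin{align}
 \|Xw\|^2\ge(1-\theta)N\rho\|w\|^2\qquad\text{whenever }\|w\|_0\le(2+\omega)s. \label{eq:riesz}
\end{align}
By \eqref{eq:drop}, $w=b-b^\circ$ has $d_-$ entries of magnitude at least $(1-\theta)\beta_*$. The claim then gives $(1-\theta)\|z\|^2\ge(1-\theta)^4N\rho\beta_*^2d_->\Lambda d_-$, and again $\Delta>0$.

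To prove \eqref{eq:riesz}, let $A=V_1I-X^TX/N$, which has nonnegative diagonal. Let $\psi_\ell\ge0$ be the maximum of $w^TAw$ over unit vectors with $\|w\|_0\le\ell$. For a unit vector $w$ supported in a set $J$ of size $\ell\ge3$, write $w^{(j)}$ for $w$ with entry $j$ set to zero. Then
\[
 (\ell-2)w^TAw+\sum_{j\in J}A_{jj}w_j^2=\sum_{j\in J}w^{(j)T}Aw^{(j)}\le(\ell-1)\psi_{\ell-1}.
\]
So $\psi_\ell/(\ell-1)$ is nonincreasing for $\ell\ge2$. By A.4, $\psi_\ell\le V_1-\rho$ for $\ell\le2s$. For all $\ell\le(2+\omega)s$ we conclude that $\psi_\ell\le(1+\omega)(V_1-\rho)\le V_1-(1-\theta)\rho$, which is \eqref{eq:riesz}.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:strong}}
\begin{proof}
For any event $G$ and any $u>0$ we have $E[\epsilon_l^21_G]\le uP(G)+E[\epsilon_1^21\{\epsilon_1^2>u\}]$. So there is a $q\in(0,1/64]$, depending only on the error law, such that $P(G)\le q$ implies $E[\epsilon_l^21_G]\le\sigma^2/64$. Take $K$ from Lemma \ref{lem:noise} for this $q$, and put $C=K/c_*$.

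Let $G_i$ be the event that \eqref{eq:event} fails on subset $i$. By Lemma \ref{lem:lasso} or \ref{lem:gic}, the event $F=\{M_\gamma\ne S\}$ requires at least $m/2$ of the $G_i$ to occur. Let $W=1$, or let $W=\epsilon_l^2/\sigma^2$ for any one of the $n$ errors. Then $W$ has mean one, depends on at most one subset, and satisfies $E[W1_{G_i}]\le1/64$. By independence of the subsets,
\begin{align}
 E[W1_F]\le\sum_{I\subset\{1,\dots,m\},\ |I|\ge m/2}E\Big[W\prod_{i\in I}1_{G_i}\Big]\le2^m64^{-m/2}=4^{-m}. \label{eq:vote}
\end{align}
Taking $W=1$ proves the first assertion.

Off $F$, the estimator $\bar\beta$ equals the average $\bar b^\circ$ of the subset fits of $S$. These fits are independent and unbiased, so
\[
 E\big[\|\bar\beta-\beta\|^21_{F^c}\big]\le E\|\bar b^\circ-\beta\|^2=\frac{\sigma^2}{m^2}\sum_{i=1}^m\operatorname{tr}\big[(X_S^{(i)T}X_S^{(i)})^{-1}\big]\le\frac{\sigma^2s}{V_2n}.
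\]
For any realized $M=M_\gamma$, the vector $X_M^{(i)}(\beta^{(i)}-\beta)_M$ is an orthogonal projection of $X_{S\setminus M}^{(i)}\beta_{S\setminus M}+\epsilon^{(i)}$. Hence $NC_0'\|(\beta^{(i)}-\beta)_M\|^2\le2NsV_1\|\beta\|^2+2\|\epsilon^{(i)}\|^2$. The coordinates outside $M$ contribute at most $\|\beta\|^2$ to the squared error, so convexity gives
\[
 \|\bar\beta-\beta\|^2\le\Big(1+\frac{2sV_1}{C_0'}\Big)\|\beta\|^2+\frac{2}{nC_0'}\sum_{l=1}^n\epsilon_l^2.
\]
Multiplying by $1_F$ and applying \eqref{eq:vote} to each term, we obtain $E[\|\bar\beta-\beta\|^21_F]\le2\cdot4^{-m}B\le2^{-m}B$.
\end{proof}

\section*{Appendix B: Assumption justification}
This appendix shows that corrections (i)--(iii) are necessary. It is not used in the proof.

Take standard Gaussian errors, $k=c_1=1$, $\tau=1/2$ and $\iota=\kappa=0$, so that $h=1/2$. Let $\delta=1/4$ and $\alpha=2/5$. Given any proposed $C_0$, let $p\to\infty$ with $N=\lceil(4C_0p)^2\rceil$ and $n=pN$. For large $p$, the prescribed number of subsets is $m=p$, and we have $p<N$ and $p\le n^\alpha$. The theorems then assert that $P(M_\gamma=S)\to1$. Let $S=\{1\}$ and $\beta_1=c_2N^{-1/4}$, and give all subsets the same design with $X^TX=NI$. The conditions hold with $V_1=V_2=1$ and any $c,\eta_0<1$, and $x_1^TY/N=(c_2+o_P(1))N^{-1/4}$. By Markov's inequality, if each subset selects feature 1 with probability tending to zero, then so does the vote.

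\paragraph{The Lasso penalty.} Lasso selects feature 1 only if $|x_1^TY|/N>\lambda/2$. With the printed exponent, $\lambda=c_0N^{1/4}$, and selection fails for every $c_0>0$. With the corrected exponent it fails for every $c_0>2c_2$, which matches the limit in Theorem \ref{thm:lasso}. The printed limit admits the failing choice $c_2=1/10$, $c_0=1$.

\paragraph{The GIC penalty.} GIC selects feature 1 only if $(x_1^TY)^2/N\ge c_0N^{1/2}$, so it fails for every $c_0>c_2^2$. As $c$ may be arbitrarily close to one, this matches the limit in Theorem \ref{thm:gic}. The printed limit admits the failing choice $c=1/2$, $c_2=1/10$, $c_0=1/50$.

\paragraph{The order in A.4.} Replace $x_2$ by $x_1$. The eigenvalue bound still holds for $|M|\le s=1$. But moving the nonzero coefficient from feature 1 to feature 2 leaves the law of the data unchanged, so no method is consistent for both supports.

\paragraph{The normalization in A.4.} Instead replace $x_2$ by $x_1+u$, where $u$ is a unit vector orthogonal to the original columns, and take $V_1=2$. Then $\lambda_{\min}(X_M^TX_M)\ge1/3$ for $|M|\le2$, so the unnormalized condition holds even at order $2s$. Moving the nonzero coefficient to feature 2 changes the mean of the full response vector by a squared distance $mc_2^2N^{-1/2}\le c_2^2/(4C_0)$. The total variation distance between the two Gaussian laws thus stays bounded away from one, and again no method is consistent for both supports.

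\end{document}
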